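\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\hX}{\hat X}
\newcommand{\hU}{\hat U}
\newcommand{\hZ}{\hat Z}
\newcommand{\bX}{\mathbf X}
\newcommand{\bY}{\mathbf Y}
\newcommand{\bZ}{\mathbf Z}
\newcommand{\bU}{\mathbf U}
\newcommand{\bV}{\mathbf V}
\newcommand{\bW}{\mathbf W}
\newcommand{\bS}{\mathbf S}
\newcommand{\cT}{\mathcal T}
\newcommand{\TV}{\mathbb V}
\newcommand{\KL}{\mathbb D}
\newcommand{\TC}{\mathrm{TC}}

\begin{document}

\title{Strong Coordination without Common Randomness:\\
When Should the Network Match the Behavior?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask which network lets a group of agents strongly coordinate their actions with the least total communication. Actions take finitely many values, one agent (the leader) is given its actions, and no common randomness is provided. Codes may use any point-to-point links and any number of rounds, on a schedule fixed in advance. When the target behavior is Markov on a tree, we find the optimum over all networks: it is the sum of Wyner's common informations along the edges, and the tree itself attains it. We then show that trees and complete graphs are the only connected graphs for which matching the network to the behavior is always optimal. Every other connected graph is the dependence graph of a strictly positive behavior that, for a suitable leader, is strictly cheaper to coordinate with links between conditionally independent agents.
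\end{abstract}

\section{Introduction}

Strong coordination~\cite{CPC} requires the actions of several agents to be statistically indistinguishable from independent samples of a target distribution, called the behavior. Bloch and Kliewer~\cite{BK} asked which network topology achieves this with the least communication. They compared two orderings of three agents on a line, with unlimited common randomness, and drew from the comparison a design principle: the network should match the dependence structure of the behavior. To establish such a principle, one needs a converse that covers all networks at once, including those with cycles and interaction.

The results we know of fix the network first. Two agents are treated in~\cite{Wyner,Cuff}, with interaction in~\cite{YGA} and with a relay in~\cite{Relay}. Cascades with a secrecy constraint are solved in~\cite{SC}, and a broadcasting coordinator is studied in~\cite{KPS}. The closest result is due to Vellambi, Kliewer and Bloch~\cite[Thm.~5]{VKB}. They find the optimal rates, without common randomness, for a Markov chain of actions on the one-way line aligned with that chain. This leaves open whether another network does better. Lower bounds for three fully interactive parties appear in~\cite{DPP}, under a privacy requirement that is absent here.

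This paper treats the topology as part of the design, in the setting where all shared randomness must be communicated and the cost is the total rate. For behaviors that are Markov on a tree, with any number of agents, we determine the optimal rate and show that the matched network attains it. We then determine the connected graphs on which matching is optimal for every behavior and every leader. Apart from complete graphs, for which the statement is empty, they are exactly the trees. The principle fails already on a triangle with one pendant edge.

\section{Problem Statement and Main Results}

\subsection{Motivating scenario}

Consider the patrolling agents of~\cite{BK}, with actions that form a Markov chain $X_1-X_2-X_3$. Write
\[
C(X;Y)\triangleq\min_{X-Q-Y}I(Q;XY)
\]
for Wyner's common information. Without common randomness, the matched line uses the rates $C(X_1;X_2)$ and $C(X_2;X_3)$. These are the amounts that must cross the cuts around Agent~1 and Agent~3. A direct link between these two agents would cross both cuts, so one might hope that each of its bits serves twice. We will see that this never lowers the total rate for a tree-structured behavior, but that such shortcuts can help when the dependence graph has a cycle.

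\subsection{Problem setting and main results}

There are $m$ agents. A behavior is a distribution $q$ of $X=(X_1,\dots,X_m)$ on a finite set $\mathcal X=\prod_i\mathcal X_i$. A network is a connected undirected graph $G$ on the agents, and Agent~$r$ is the leader. Logarithms are binary, $h$ is the binary entropy, $\KL$ is relative entropy, and $\TV$ is half the $L_1$ distance.

\begin{definition}\label{def:code}
A coordination code of length $n$ on $G$ consists of:
\begin{itemize}
\item independent private inputs $\Omega_1,\dots,\Omega_m$, which hold unlimited local randomness, and of which $\Omega_r$ also holds the leader's actions $\hX_r\sim q_{X_r}^{\otimes n}$;
\item a finite schedule, fixed in advance, that lists for each message a sender, a receiver adjacent to it in $G$, and a finite message set;
\item encoders, which compute each message from the sender's private input and the messages it has received so far;
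\item actuators, with which each Agent $i\neq r$ computes $\hX_i\in\mathcal X_i^n$ from $\Omega_i$ and the messages it has received.
\end{itemize}
The rate of the code is the sum of the logarithms of the sizes of all message sets, divided by $n$.
\end{definition}

The number of messages may grow with $n$. Let $R_G(q,r)$ be the infimum of the limiting rates of sequences of codes on $G$ with $n\to\infty$ and $\TV(p_{\hX_1\cdots\hX_m},q^{\otimes n})\to0$. The optimum over all topologies is
\[
R^*(q,r)\triangleq\min_G R_G(q,r).
\]
Unused links cost nothing, so $R^*$ is also the value for the complete graph. Relays are included as agents with constant actions.

A behavior is \emph{Markov on $G$} if $X_A$ and $X_B$ are independent given $X_S$ whenever $S$ separates $A$ from $B$ in $G$. The \emph{dependence graph} of a strictly positive behavior joins $i$ and $j$ unless $X_i$ and $X_j$ are independent given all other actions. For a tree $\cT$ on the agents, rooted at $r$ and with parent map $\pi$, let $q_\cT=q_{X_r}\prod_{v\ne r}q_{X_v|X_{\pi(v)}}$. As in~\cite{CL},
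\begin{equation}\label{eq:CL}
\KL(q\|q_\cT)=H(X_r)+\sum_{v\neq r}H(X_v|X_{\pi(v)})-H(X),
\end{equation}
and this vanishes when $q$ is Markov on $\cT$.

\begin{theorem}\label{th:tree}
For every behavior $q$, every leader $r$ and every tree $\cT$ on the agents,
\begin{equation}\label{eq:lower}
R^*(q,r)\geq\sum_{\{i,j\}\in\cT}C(X_i;X_j)-\KL(q\|q_\cT).
\end{equation}
If $q$ is Markov on $\cT$, then
\[
R^*(q,r)=R_\cT(q,r)=\sum_{\{i,j\}\in\cT}C(X_i;X_j).
\]
\end{theorem}

\begin{theorem}\label{th:graphs}
For a connected graph $G$, the following are equivalent.
\begin{enumerate}
\item $R_G(q,r)=R^*(q,r)$ for every $q$ Markov on $G$ and every leader $r$.
\item $G$ is a tree or a complete graph.
\end{enumerate}
If $G$ is neither, then $R^*(q,r)<R_G(q,r)$ for some leader $r$ and some strictly positive $q$ that has only pairwise interactions and whose dependence graph is exactly $G$.
\end{theorem}

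\begin{IEEEproof}
Section~\ref{sec:ach} constructs the codes and Section~\ref{sec:conv} proves the lower bounds. The proof of Theorem~\ref{th:graphs} is assembled in Section~\ref{sec:end}.
\end{IEEEproof}

Theorem~\ref{th:graphs} quantifies over the leader, and we do not classify graphs with a fixed leader. Nor do we decide whether every tree remains optimal when common randomness is supplied for free.

\subsection{Applications}

Links often have different prices, for instance because they have different lengths. Theorem~\ref{th:tree} extends to this case.

\begin{corollary}\label{cor:price}
Let each bit between Agents $i$ and $j$ cost $w_{ij}=w_{ji}>0$. If $q$ is Markov on $\cT$ and $\cT$ is a minimum spanning tree for $w$, then the least cost per action over all networks is $\sum_{\{i,j\}\in\cT}w_{ij}C(X_i;X_j)$.
\end{corollary}

\begin{IEEEproof}
The code of Section~\ref{sec:achtree} attains this cost. Conversely, let $R_{ij}$ be the rate that a code uses on link $\{i,j\}$. Fix $\tau>0$, delete from $\cT$ the edges of price above $\tau$, and merge each component into one agent. The merged behavior is Markov on the contracted tree, and enlarging two variables cannot lower their common information. A link between different components has price above $\tau$, because $\cT$ is a minimum spanning tree. The proof of~\eqref{eq:lower} does not require any actions to be given in advance, so it applies to the merged code. Along any sequence of codes with vanishing error, it gives
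\[
\sum_{\{i,j\}:\,w_{ij}>\tau}R_{ij}\ \geq\sum_{\{i,j\}\in\cT:\,w_{ij}>\tau}C(X_i;X_j)-o(1).
\]
There are finitely many such inequalities. Integrating over $\tau$ proves the claim.
\end{IEEEproof}

\smallskip
\textbf{Insight 1: Shortcuts and feedback do not help a chain.} Let $m$ agents take uniform binary actions that form a Markov chain, with neighbors disagreeing with probability $p\le 1/2$. Theorem~\ref{th:tree} and Wyner's formula~\cite{Wyner} give
\[
R^*=(m-1)\Big[1+h(p)-2h\Big(\frac{1-\sqrt{1-2p}}2\Big)\Big].
\]
Cut-set bounds cannot prove this. For $p=0$ and $m\geq3$, rate $1/2$ on each link of a ring satisfies all of them, at a total of only $m/2$.

\smallskip
\textbf{Insight 2: Unlimited common randomness makes one network optimal for all behaviors.} Suppose that common randomness is free, and make all local randomness common. The leader can then simulate any code and deliver each message directly to its receiver. Hence the star centered at the leader minimizes the total rate. For a Markov chain that starts at the leader, the star needs at least $\sum_{i\geq2}I(X_1;X_i)$, and the line attains this sum~\cite{BK,VKB}. The matched line thus ties with the star.

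Without common randomness the star can lose a factor approaching two. If each pair of neighbors on a line must output its own independent common bit, then $R^*=m-1$, while the star needs $\sum_{i\ne r}H(X_i)\geq 2m-4$.

\smallskip
\textbf{Insight 3: A fixed budget of common randomness does not rescue matching.} Let $q$ be as in the last sentence of Theorem~\ref{th:graphs}. Passing to $q^{\otimes k}$ multiplies both $R_G$ and $R^*$ by $k$. Common randomness of rate $R_0$ saves at most $(m-1)R_0$, since it could be sent along a spanning tree. For every finite $R_0$ and all large $k$, the matched network therefore remains strictly suboptimal for $q^{\otimes k}$.

\section{Achievability Proofs}\label{sec:ach}

\subsection{Trees}\label{sec:achtree}

We use the channel synthesis theorem~\cite{Cuff}. For any rate above $C(X;Y)$, one message from an agent holding i.i.d.\ symbols $X^n$ lets the receiver output $\hat Y^n$ with $\TV(p_{X^n\hat Y^n},q_{XY}^{\otimes n})\to0$, without common randomness.

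Apply such a code on each edge of $\cT$, moving away from the leader and using fresh local randomness each time. Channels do not increase $\TV$, so the final distance from $q_\cT^{\otimes n}$ is at most the sum of the $m-1$ errors. If $q$ is Markov on $\cT$, this gives $R_\cT(q,r)\leq\sum_{\{i,j\}\in\cT}C(X_i;X_j)$.

\subsection{Graphs that are neither trees nor complete}\label{sec:cases}

Every such connected graph $G$ falls under one of two cases.
\begin{itemize}
\item \emph{Cycle case:} some cycle passes through two nonadjacent agents $s$ and $t$.
\item \emph{Triangle case:} some four agents, say $1,2,3,4$, induce exactly the edges $\{1,2\}$, $\{2,3\}$, $\{2,4\}$, $\{3,4\}$.
\end{itemize}
Indeed, suppose that the first case fails. Then the vertices of any cycle form a clique, so $G$ has a maximal clique with at least three vertices. As $G$ is connected and not complete, some Agent~1 outside this clique is adjacent to some Agent~2 inside. If Agent~1 had a second neighbor $j$ in the clique, each remaining member $k$ would lie on the cycle $1,2,k,j$ and so be adjacent to Agent~1. This contradicts maximality. Any two further members of the clique therefore serve as Agents~3 and~4.

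For each case we define a behavior and a code that uses links outside $G$. Agents not mentioned have the alphabet $\{0,1\}$ and the constant action $0$. We write $\TC(q)\triangleq\sum_iH(X_i)-H(X)$ for the total correlation.

\subsection{The cycle behavior}

Let $(Y,Y',Z)$ be a uniformly random ordering of $\{1,2,3\}$. Put $X_s=(Y,Y')$ and $X_t=Z$. The interior agents of one arc of the cycle from $s$ to $t$ have action $Y$, and those of the other arc have action $Y'$. The leader is $s$. It knows all actions and can send each directly to its agent, so
\begin{equation}\label{eq:achcycle}
R^*(q,s)\leq\sum_{i\neq s}H(X_i)=\TC(q).
\end{equation}
This $q$ is proportional to a product of functions on vertices and edges of $G$. They are the indicators that the two components of $X_s$ differ, that actions agree along each arc, and that $X_t$ differs from the actions of its two neighbors on the cycle.

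\subsection{The triangle behavior}

Let $d$ be large and $N=2^d-1$. On the nonzero vectors of $\mathbb F_2^d$, define the symmetric stochastic matrix
\[
\kappa(x,y)=2^{1-d}\,\mathbf 1\{x\cdot y=1\}.
\]
Let $U-V-W-Z$ be a Markov chain with uniform marginals and transition matrix $\kappa$. The reversed chain has the same transition matrix. The leader is Agent~1, and
\[
X_1=(U,Z),\qquad X_2=(V,Z),\qquad X_3=(V,W),\qquad X_4=(W,Z).
\]
This $q$ is also proportional to a product of functions on edges. Place $\kappa(u,v)$ on $\{1,2\}$ and $\kappa(v,w)\kappa(w,z)$ on $\{3,4\}$, and require the shared components to agree on each of the four edges.

Distinct nonzero binary vectors are linearly independent. Therefore any two rows of $\kappa$ are within distance $1/2$ in $\TV$, and the matrix powers of $\kappa$ are
\[
\kappa^2(x,y)=2^{-d}(1+\mathbf 1\{x=y\}),\qquad \kappa^3(x,y)=2^{-d}(1+\kappa(x,y)).
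\]
In particular $H(Z|V)=d-2^{1-d}$ and $H(W|UVZ)=d-2+2^{1-d}$. Using $H(W|UZ)\geq H(W|Z)-I(U;W)$, we obtain
\begin{equation}\label{eq:facts}
I(UV;Z)=I(V;Z)=I(U;W)\leq2^{1-d},\qquad I(V;W|UZ)\geq1-2^{2-d}.
\end{equation}
The same formulas give
\begin{equation}\label{eq:mix}
q(w|u,z)=\frac{\kappa(z,w)+\kappa(u,z)\mathbf 1\{w=u\}}{1+\kappa(u,z)}.
\end{equation}

The code acts as follows in each position, and each transmitted i.i.d.\ sequence is compressed to its entropy with vanishing error.
\begin{itemize}
\item Agent 1 sends $Z$ to Agents 2 and 4, and $U$ to Agent 3.
\item Agent 1 raises a flag with probability $\kappa(U,Z)/(1+\kappa(U,Z))$. It sends Agent 4 the flag, together with $U$ if the flag is raised.
\item Agent 4 sets $W=U$ if the flag is raised, and otherwise draws $W$ from $\kappa(Z,\cdot)$. It sends $W$ to Agent 3.
\item Agent 3 draws $V$ from $q(\cdot|U,W)$ and sends it to Agent 2.
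\end{itemize}
By~\eqref{eq:mix} and the Markov property, the actions have law $q$. The flag is raised with overall probability $2^{-d}$, so
\begin{equation}\label{eq:achtri}
R^*(q,1)\leq5\log N+h(2^{-d})+d2^{-d}.
\end{equation}

\subsection{Perturbing a behavior}

If $q_k\to q$ on the same alphabets, then
\begin{equation}\label{eq:usc}
\limsup_{k\to\infty}R^*(q_k,r)\leq R^*(q,r).
\end{equation}
To see this, write $q_k=(1-\lambda_k)q+\lambda_kq_k'$ with distributions $q'_k$ and weights $\lambda_k\to0$. In each position, the leader draws the mixture label from its conditional law given its own action. Where the label selects $q_k'$, it also draws the other actions from their conditional law. It sends the labels and these actions to everyone, at rate at most $(m-1)(h(\lambda_k)+\lambda_k\log|\mathcal X|)$.

The leader then replaces its symbols in these positions by fresh samples of $q_{X_r}$. The resulting sequence has law $q_{X_r}^{\otimes n}$ and is independent of what was sent. The agents run a code for $q$ on it, and use the outputs in the remaining positions.

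\section{Converse Proofs}\label{sec:conv}

\subsection{Preliminaries}

We prove the converses under a weaker requirement, so that they survive perturbation. In this section $\hX_r$ may be any function of $\Omega_r$ with values in $\mathcal X_r^n$. A code is \emph{$\delta$-accurate} for $q$ if its actions $\hX$ can be coupled with $\bX\sim q^{\otimes n}$ so that the expected fraction of positions where they differ is at most $\delta$. Boldface letters denote components of this i.i.d.\ sequence. Define
\[
\underline R_G(q,r)\triangleq\lim_{\delta\to0}\ \inf\{\text{rates of $\delta$-accurate codes on $G$, of any length}\}.
\]
A code for $q_k$ with error $\epsilon$ is $(\epsilon+\TV(q_k,q))$-accurate for $q$. Hence
\begin{equation}\label{eq:lsc}
\liminf_{k\to\infty}R_G(q_k,r)\geq\underline R_G(q,r)\qquad\text{whenever }q_k\to q,
\end{equation}
and in particular $R_G\geq\underline R_G$.

Let $g(x)\triangleq h(\min\{x,1/2\})+x\log|\mathcal X|$, which is concave and nondecreasing. By Fano's inequality, two sequences that differ in an expected fraction at most $x$ of positions each have entropy at most $ng(x)$ given the other. Thus replacing components of $\hX$ by those of $\bX$ changes a joint entropy by at most $ng(\delta)$. Below, $o(1)$ tends to zero with $\delta$, uniformly in $n$ and in the code.

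Let $T$ be the list of all messages. For a set $S$ of agents, let $T_S$ be the messages with at least one end in $S$, and $K_S$ those with exactly one end in $S$. The next lemma is the standard rectangle property of protocols~\cite{KN}.

\begin{lemma}\label{lem:rect}
At every stage of a code, the following hold.
\begin{enumerate}
\item[(a)] Given $T$, the private inputs are independent, and the law of $\Omega_i$ depends only on $T_i$.
\item[(b)] $(\Omega_S,T_S)$ and $(\Omega_{S^c},T_{S^c})$ are independent given $K_S$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
A transcript occurs exactly when each agent, on receiving its incoming messages in that transcript, would send the outgoing ones. So the joint law of the inputs and the transcript has the form $\prod_iP(d\omega_i)\mathbf 1\{\omega_i\in E_i(t_i)\}$. This gives (a). The factors for $S$ and for $S^c$ share only $K_S$, which gives (b).
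\end{IEEEproof}

Define $\Delta(S)\triangleq\sum_{i\in S}H(T_i)-H(T_S)$, and let $\Delta$ be its value on the set of all agents.

\begin{lemma}\label{lem:views}
A $\delta$-accurate code of rate $R$ satisfies
\[
nR\ \geq\ \Delta\ \geq\ n\,\TC(q)+\frac12\sum_iH(T_i|\bX_i)-3mn\,g(\delta).
\]
\end{lemma}
\begin{IEEEproof}
Expand each entropy in $\Delta$ by the chain rule, in the order of the schedule. A message appears in the terms of its sender and its receiver, and once in $H(T)$. By Lemma~\ref{lem:rect}(a), the sender's term cancels the term of $H(T)$. The receiver's term is at most the logarithm of the size of the message set. Hence $\Delta\leq nR$.

Lemma~\ref{lem:rect}(a) also gives $H(\hX|T)=\sum_iH(\hX_i|T_i)$, so
\[
\Delta=\sum_iH(T_i\hX_i)-H(T\hX)
=\sum_iH(\hX_i)-H(\hX)+\sum_iH(T_i|\hX_i)-H(T|\hX).
\]
Each message lies in two of the $T_i$. The chain rule therefore gives Shearer's inequality $2H(T|\hX)\leq\sum_iH(T_i|\hX)$, and the right side is at most $\sum_iH(T_i|\hX_i)$. It remains to replace $\hX$ by $\bX$.
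\end{IEEEproof}

We also need Wyner's converse~\cite{Wyner} for $\delta$-accurate codes.

\begin{lemma}\label{lem:wyner}
If $\hX_i-K-\hX_j$ is a Markov chain, then $I(K;\hX_i\hX_j)\geq n(C(X_i;X_j)-o(1))$.
\end{lemma}
\begin{IEEEproof}
For a law $p$ of a pair $(Y,Y')$, let $\Gamma(p)$ be the maximum of $H(Y|Q)+H(Y'|Q)$ over chains $Y-Q-Y'$. Then $\Gamma(p)=H(YY')-C(Y;Y')$. The alphabet of $Q$ can be bounded by Carath\'eodory's theorem, so $\Gamma$ is upper semicontinuous by compactness.

Let $p$ be the law of the symbols of $(\hX_i,\hX_j)$ in an independent uniform position $\ell$. Then $\TV(p,q_{X_iX_j})\leq\delta$. The choice $Q=(K,\ell)$ shows that $H(\hX_i\hX_j|K)\leq n\Gamma(p)$. Finally, $H(\hX_i\hX_j)\geq n(H(X_iX_j)-g(\delta))$.
\end{IEEEproof}

\subsection{Converse for Theorem~\ref{th:tree}}

Let $S_v$ consist of $v$ and its descendants in $\cT$, and write $K_v$ for $K_{S_v}$. A single message may lie in many of the cuts $K_v$, so we cannot add the cut-set bounds. We show that the informations $I(K_v;\hX_{\pi(v)}\hX_v)$ can nevertheless be added.

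For a connected set $S$ of vertices of $\cT$, with $s$ its vertex nearest the root, define
\[
\Phi(S)\triangleq\Delta(S)-H(\hX_S|\hX_sK_S).
\]
Then $\Phi(\{s\})=0$. Let $S'$ consist of $s$ and the full subtrees below some of its children. Let $v$ be another child of $s$, let $S=S'\cup S_v$, and let $L$ be the messages between $S'$ and $S_v$. By definition,
\begin{equation}\label{eq:t1}
\Delta(S)=\Delta(S')+\Delta(S_v)+I(T_{S'};T_{S_v}).
\end{equation}
Lemma~\ref{lem:rect}(a) gives the chain $\hX_s-T_{S'}-T_{S_v}$. Moreover, $K_v$ is part of $T_{S_v}$, and $L$ is part of both $T_{S'}$ and $T_{S_v}$. Hence
\begin{equation}\label{eq:t2}
I(T_{S'};T_{S_v})=I(\hX_s;T_{S_v})+I(T_{S'};T_{S_v}|\hX_s)\geq I(\hX_s;K_v)+H(L|\hX_s).
\end{equation}
The pair $(K_S,L)$ contains both $K_{S'}$ and $K_v$, so
\begin{equation}\label{eq:t3}
H(\hX_S|\hX_sK_S)\leq H(L|\hX_s)+H(\hX_{S'}|\hX_sK_{S'})+H(\hX_v|\hX_sK_v)+H(\hX_{S_v}|\hX_vK_v).
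\end{equation}
When we combine \eqref{eq:t1}--\eqref{eq:t3}, the term $H(L|\hX_s)$ cancels:
\begin{align*}
\Phi(S)&\geq\Phi(S')+\Phi(S_v)+I(\hX_s;K_v)-H(\hX_v|\hX_sK_v)\\
&=\Phi(S')+\Phi(S_v)+I(K_v;\hX_s\hX_v)-H(\hX_v|\hX_s).
\end{align*}
The whole tree is built from single vertices by such steps, one for each edge. For the set of all agents, $\Phi=\Delta-H(\hX|\hX_r)$. With Lemma~\ref{lem:views}, we conclude that every code on every network satisfies
\[
nR\geq\sum_{v\neq r}I(K_v;\hX_{\pi(v)}\hX_v)-\Big[H(\hX_r)+\sum_{v\neq r}H(\hX_v|\hX_{\pi(v)})-H(\hX)\Big].
\]
By~\eqref{eq:CL}, the bracket equals $n(\KL(q\|q_\cT)+o(1))$. By Lemma~\ref{lem:rect}(b), $\hX_{\pi(v)}-K_v-\hX_v$ is a Markov chain, so Lemma~\ref{lem:wyner} applies to each term of the first sum. This proves~\eqref{eq:lower}, and with Section~\ref{sec:achtree} it proves Theorem~\ref{th:tree}. The argument used only that each $\hX_i$ is a function of $(\Omega_i,T_i)$, as required in Corollary~\ref{cor:price}.

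\subsection{Converse for the cycle behavior}

By Lemma~\ref{lem:views}, a code of rate close to $\TC(q)$ can only send messages that are almost determined by the actions at either end. The next lemma limits such messages. It is a quantitative form of a phenomenon found by G\'acs and K\"orner~\cite{GK}.

\begin{lemma}\label{lem:GK}
Let $(\bS,\bY,\bZ)$ consist of $n$ i.i.d.\ copies of $(S,Y,Z)$, where $Y$ takes at most $|\mathcal X|$ values. Suppose that, for each $s$, any two rows of the channel $P_{Z|Y,S=s}$ are within $1/2$ in $\TV$. If $H(M|\bS\bY)\leq n\epsilon$ and $H(M|\bS\bZ)\leq n\epsilon$, then
\[
H(M|\bS)\leq n\big(\epsilon+g(4\sqrt\epsilon)\big).
\]
\end{lemma}
\begin{IEEEproof}
Let $(S,Y,Z)$ be the symbols in an independent uniform position $\ell$. Let $Q$ consist of $M$, $\ell$, the symbols of $\bS$ outside position $\ell$, and the symbols of $\bY$ and $\bZ$ before position $\ell$. The chain rule gives
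\[
nI(Q;Z|SY)\leq I(M;\bZ|\bS\bY)\leq n\epsilon,\qquad
nI(Q;Y|SZ)\leq I(M;\bY|\bS\bZ)\leq n\epsilon,
\]
as well as $I(M;\bY|\bS)\leq nI(Q;Y|S)$.

Put $\alpha=\mathbb E\,\TV(P_{Y|QS},P_{Y|S})$ and $\beta=\mathbb E\,\TV(P_{Z|QS},P_{Z|S})$. By Pinsker's inequality, $P_{Z|QS}$ is on average within $\sqrt\epsilon$ of the output of $P_{Z|YS}$ on input $P_{Y|QS}$. By hypothesis this channel contracts $\TV$ by a factor $1/2$, so $\beta\leq\sqrt\epsilon+\alpha/2$. The reverse channel does not expand $\TV$, so likewise $\alpha\leq\sqrt\epsilon+\beta$. Thus $\alpha\leq4\sqrt\epsilon$.

By Fano's inequality, two laws of $Y$ at distance $x$ have entropies within $g(x)$. Concavity of $g$ then gives $I(Q;Y|S)\leq g(\alpha)$. Finally, $H(M|\bS)=H(M|\bS\bY)+I(M;\bY|\bS)$.
\end{IEEEproof}

We claim that the cycle behavior satisfies
\begin{equation}\label{eq:convcycle}
\underline R_G(q,s)>\TC(q).
\end{equation}
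Otherwise there is a sequence of $\delta$-accurate codes on $G$ with $\delta\to0$ and rates at most $\TC(q)+o(1)$. Lemma~\ref{lem:views} gives $H(T_i|\bX_i)/n\to0$ for all $i$.

Let $M$ be the messages on a link $\{i,t\}$ of $G$. Since $i\ne s$, the action $X_i$ is a function of $Y$ alone or of $Y'$ alone, say of $Y$. Then $H(M|\bY)/n\to0$ and $H(M|\bZ)/n\to0$. Any two rows of $P_{Z|Y}$ are within $1/2$, so Lemma~\ref{lem:GK} with constant $S$ gives $H(M)/n\to0$. Summing over the links at $t$ yields $H(T_t)/n\to0$. But Lemma~\ref{lem:rect}(b) gives $H(T_t)\geq I(\hX_s;\hX_t)\geq n(\log3-o(1))$, a contradiction.

\subsection{Converse for the triangle behavior}

We show that, for all large $d$,
\begin{equation}\label{eq:convtri}
\underline R_G(q,1)\geq5\log N-2^{2-d}+2^{-d/2}.
\end{equation}
The obstruction here lies in the order of the messages. In an almost lossless code, Agent~3 must create the dependence between $V$ and $W$, while its messages say almost nothing about the given actions $U$ and $Z$. We will see that the symmetry of the chain makes this impossible.

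Agent 2 is adjacent to Agents 1, 3 and 4, so it can simulate all agents other than these at no extra cost. We may thus assume that $m=4$ and $\log|\mathcal X|\leq8d$.

\smallskip
\emph{Step 1: the pendant link.} Let $X_1-Q-X_2$. Given $Q$, the support of $(X_1,X_2)$ is a product set. Hence $Z$ is constant, and $(U,V)$ ranges over a set $\mathcal U\times\mathcal V$ on which $u\cdot v=1$. Let $a$ and $b$ be the dimensions of the affine hulls of $\mathcal U$ and $\mathcal V$. The affine hull of $\mathcal V$ avoids $0$, so the linear span of $\mathcal V$ has dimension $b+1$. This span is orthogonal to all differences of elements of $\mathcal U$, so $a+b\leq d-1$. Therefore
\[
C(X_1;X_2)\geq H(UVZ)-(d-1)=H(VZ).
\]
By Lemmas~\ref{lem:rect}(b) and~\ref{lem:wyner}, the link $\{1,2\}$ has rate at least $H(VZ)-o(1)$.

\smallskip
\emph{Step 2: the other three links.} Now merge Agent 1 into Agent 2, which then holds $\hX_1=(\hU,\hZ)$ from the start. The merged behavior has total correlation
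\[
H(UVZ)+H(VW)+H(WZ)-H(UVWZ)=H(VZ)+\log N.
\]
By~\eqref{eq:facts}, $H(VZ)\geq2\log N-2^{1-d}$. To prove~\eqref{eq:convtri}, it therefore suffices to rule out a code with $\delta\leq2^{-d}$ whose rate on the three links is at most $H(VZ)+\log N+2^{-d/2}$. Suppose that such a code exists.

Write $x\lesssim y$ if $x\leq y+n2^{-\gamma d}$ whenever $d\geq d_0$, for absolute constants $\gamma>0$ and $d_0$ that may change from line to line. If $n\epsilon\lesssim0$, then $ng(4\sqrt\epsilon)\lesssim0$. Let $A$, $B$ and $F$ be the messages on the links $\{2,3\}$, $\{3,4\}$ and $\{2,4\}$. Lemma~\ref{lem:views} gives
\[
H(AF|\bU\bV\bZ)\lesssim0,\qquad H(AB|\bV\bW)\lesssim0,\qquad H(BF|\bW\bZ)\lesssim0.
\]
Apply Lemma~\ref{lem:GK} to $A$, $B$ and $F$, with the triples $(V,W,UZ)$, $(W,V,Z)$ and $(Z,W,UV)$ in the role of $(S,Y,Z)$. For the second triple the rows of the channel coincide. For the other two they are as far apart as rows of $\kappa$. We obtain
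\begin{equation}\label{eq:common}
H(A|\bV)\lesssim0,\qquad H(B|\bW)\lesssim0,\qquad H(F|\bZ)\lesssim0.
\end{equation}
With~\eqref{eq:facts}, it follows that
\begin{equation}\label{eq:xi}
\eta\triangleq H(F|\hZ)\lesssim0,\qquad \xi\triangleq I(A\hU;F\hZ)\lesssim I(\bU\bV;\bZ)\lesssim0.
\end{equation}

For a message $M$, let $A',B',F'$ be the parts of $A,B,F$ sent before it. By Lemma~\ref{lem:rect}(a), and because $(\hU,\hZ)$ is part of the private input of Agent~2,
\begin{equation}\label{eq:causal}
H(M|A'B'F'\hU\hZ)=
\begin{cases}
H(M|A'F'\hU\hZ)&\text{if Agent 2 sends }M,\\
H(M|A'B')&\text{if Agent 3 sends }M,\\
H(M|B'F')&\text{if Agent 4 sends }M.
\end{cases}
\end{equation}
We measure what Agent 3 says about a random variable $Y$ on each of its links by
\[
\sigma_A(Y)\triangleq\sum_{M:\,3\to2}I(M;Y|A'),\qquad
\sigma_B(Y)\triangleq\sum_{M:\,3\to4}I(M;Y|B').
\]
We have $I(M;Y|A')\leq I(M;Y'|A')+I(M;Y|A'Y')$, and the last terms sum to at most $I(A;Y|Y')$. The same holds for $B$. So, however many messages there are,
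\begin{equation}\label{eq:swap}
\sigma_A(Y)\leq\sigma_A(Y')+H(Y|Y'),\qquad \sigma_B(Y)\leq\sigma_B(Y')+H(Y|Y').
\end{equation}

\smallskip
\emph{Step 3: Agent 3 must speak about $W$ or $V$.} We follow the quantity $I(A';B'|F'\hU\hZ)$ through the schedule, in the spirit of the three-party inequality of~\cite{DPP}. It starts at zero. By~\eqref{eq:causal}, messages sent to Agent~3 leave it unchanged. A message $M$ from Agent~2 to Agent~4 cannot increase it, because
\[
I(A';B'|F'M\hU\hZ)\leq I(A'M;B'|F'\hU\hZ)=I(A';B'|F'\hU\hZ).
\]
The same holds for a message from Agent 4 to Agent 2, with $M$ adjoined to $B'$. A message from Agent~3 to Agent~2 increases it by
\[
H(M|A'F'\hU\hZ)-H(M|A'B')\leq I(M;B|A').
\]
Likewise, a message from Agent 3 to Agent 4 increases it by at most $I(M;A|B')$. Using \eqref{eq:common} and~\eqref{eq:swap}, we get
\[
I(A;B|F\hU\hZ)\leq\sigma_A(B)+\sigma_B(A)\lesssim\sigma_A(\bW)+\sigma_B(\bV).
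\]

Let $\hat V$ and $\hat W$ be the versions of $\bV$ and $\bW$ output by Agents 2 and 4, respectively. By Lemma~\ref{lem:rect}(a), $\hat V-A-B-\hat W$ is a Markov chain given $(F,\hU,\hZ)$. Hence
\[
I(A;B|F\hU\hZ)\geq I(\hat V;\hat W|F\hU\hZ)\geq I(\hat V;\hat W|\hU\hZ)-\eta.
\]
Replacing the actions by their i.i.d.\ versions and using~\eqref{eq:facts}, we conclude that
\begin{equation}\label{eq:must}
n\lesssim\sigma_A(\bW)+\sigma_B(\bV).
\end{equation}

\smallskip
\emph{Step 4: Agent 3 cannot speak about $U$ or $Z$.} First expand
\[
I(ABF;\hU|\hZ)=\sum_MI(M;\hU|A'B'F'\hZ).
\]
By~\eqref{eq:causal}, messages sent by Agents 3 and 4 contribute zero. Those from Agent 2 to Agent 4 contribute at most $\eta$ in total. A message from Agent 2 to Agent 3 contributes at most
\[
H(M|A')-H(M|A'F'\hU\hZ)\leq I(M;\hU|A')+I(M;F\hZ|A'\hU),
\]
and these bounds sum to at most $I(A;\hU)-\sigma_A(\hU)+\xi$. On the other hand, $I(ABF;\hU|\hZ)\geq I(A;\hU)-I(\hU;\hZ)\geq I(A;\hU)-\xi$. Thus $\sigma_A(\hU)\leq2\xi+\eta$.

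Next expand, over the messages in $A$ and $B$ only,
\[
I(AB;\hZ|\hU)=\sum_MI(M;\hZ|A'B'\hU).
\]
Messages sent by Agent 3 contribute zero. For the others we use $H(M|A'B'\hU\hZ)\geq H(M|A'B'F'\hU\hZ)$ and~\eqref{eq:causal}. A message from Agent~2 contributes at most
\[
H(M|A'\hU)-H(M|A'F'\hU\hZ)\leq I(M;F\hZ|A'\hU),
\]
and these bounds sum to at most $\xi$. A message from Agent 4 contributes at most
\[
H(M|B')-H(M|B'F')\leq I(M;\hZ|B')+I(M;F|B'\hZ),
\]
and these bounds sum to at most $I(B;\hZ)-\sigma_B(\hZ)+\eta$. Since $I(AB;\hZ|\hU)\geq I(B;\hZ)-\xi$, we get $\sigma_B(\hZ)\leq2\xi+\eta$. By \eqref{eq:xi} and~\eqref{eq:swap},
\begin{equation}\label{eq:cannot}
\sigma_A(\bU)+\sigma_B(\bZ)\lesssim0.
\end{equation}

\smallskip
\emph{Step 5: the two requirements conflict.} The channels from $V$ to $U$ and from $V$ to $W$ are the same, and $A$ is almost a function of $\bV$. We exploit this with conditionally independent copies, a device familiar from~\cite{ZY}. We use Marton's inequality~\cite{Marton}: any law $P$ and any product law $P'$ on sequences of length $n$ can be coupled to differ in an expected fraction at most $\sqrt{\KL(P\|P')/n}$ of positions.

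Let $n\epsilon=H(A|\bV)$. Then
\[
\mathbb E\,\KL\big(P_{\bW|A\bV}\,\big\|\,\kappa^{\otimes n}(\bV,\cdot)\big)=I(A;\bW|\bV)\leq n\epsilon.
\]
Apply Marton's inequality for each value of $(A,\bV)$, and then Jensen's inequality. This gives a sequence $\bW^*$ that has law $\kappa^{\otimes n}(\bV,\cdot)$ given $(A,\bV)$ and differs from $\bW$ in an expected fraction at most $\sqrt\epsilon$ of positions. Construct $\bU^*$ from $\bU$ in the same way.

The pairs $(A,\bW^*)$ and $(A,\bU^*)$ have the same law, so $\sigma_A(\bW^*)=\sigma_A(\bU^*)$. Two applications of~\eqref{eq:swap}, followed by~\eqref{eq:common}, give
\[
\sigma_A(\bW)\leq\sigma_A(\bU)+2ng(\sqrt\epsilon)\lesssim\sigma_A(\bU).
\]
The channels from $W$ to $V$ and from $W$ to $Z$ are also both $\kappa$, and $H(B|\bW)\lesssim0$. The same argument gives $\sigma_B(\bV)\lesssim\sigma_B(\bZ)$. Now \eqref{eq:must} and~\eqref{eq:cannot} imply $n\lesssim0$, which is false for large $d$. This proves~\eqref{eq:convtri}.

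\subsection{Proof of Theorem~\ref{th:graphs}}\label{sec:end}

Statement 1 holds for complete graphs by definition, and for trees by Theorem~\ref{th:tree}. Let $G$ be any other connected graph, and use the two cases of Section~\ref{sec:cases}. In the cycle case, compare \eqref{eq:achcycle} with~\eqref{eq:convcycle}. In the triangle case, compare \eqref{eq:achtri} with~\eqref{eq:convtri}, taking $d$ so large that also $2^{-d/2}>h(2^{-d})+(d+4)2^{-d}$. In both cases we obtain $q$ and $r$ with
\[
R^*(q,r)<\underline R_G(q,r).
\]

This $q$ is proportional to a product of nonnegative functions on the vertices and edges of $G$, where unused edges carry the constant $1$. Every alphabet has at least two letters. We can therefore approximate these functions by strictly positive ones, with every edge function a matrix of rank at least two. The resulting behaviors $q_k$ converge to $q$ and are strictly positive and Markov on $G$. For an edge $\{i,j\}$, the conditional law of $(X_i,X_j)$ given the other actions has the rank of the edge function, so it is not a product. Thus the dependence graph of $q_k$ is exactly $G$. By \eqref{eq:usc} and~\eqref{eq:lsc}, $R^*(q_k,r)<R_G(q_k,r)$ for all large $k$. This completes the proof.

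\begin{thebibliography}{99}
\bibitem{CPC} P. Cuff, H. Permuter, and T. Cover, ``Coordination capacity,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, no.~9, 2010.
\bibitem{BK} M. R. Bloch and J. Kliewer, ``Strong coordination over a line network,'' in \emph{Proc. IEEE ISIT}, 2013, arXiv:1305.5992.
\bibitem{Wyner} A. D. Wyner, ``The common information of two dependent random variables,'' \emph{IEEE Trans. Inf. Theory}, vol.~21, no.~2, 1975.
\bibitem{Cuff} P. Cuff, ``Distributed channel synthesis,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, no.~11, 2013.
\bibitem{YGA} M. H. Yassaee, A. Gohari, and M. R. Aref, ``Channel simulation via interactive communications,'' \emph{IEEE Trans. Inf. Theory}, vol.~61, no.~6, 2015.
\bibitem{Relay} F. Haddadpour, M. H. Yassaee, A. Gohari, and M. R. Aref, ``Coordination via a relay,'' arXiv:1203.0731.
\bibitem{SC} S. Satpathy and P. Cuff, ``Secure cascade channel synthesis,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, no.~11, 2016.
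\bibitem{KPS} G. R. Kurri, V. M. Prabhakaran, and A. D. Sarwate, ``Coordination through shared randomness,'' arXiv:1908.08407.
\bibitem{VKB} B. N. Vellambi, J. Kliewer, and M. R. Bloch, ``Strong coordination over multi-hop line networks,'' arXiv:1602.09001.
\bibitem{DPP} D. Data, V. M. Prabhakaran, and M. M. Prabhakaran, ``Communication and randomness lower bounds for secure computation,'' arXiv:1512.07735.
\bibitem{CL} C. K. Chow and C. N. Liu, ``Approximating discrete probability distributions with dependence trees,'' \emph{IEEE Trans. Inf. Theory}, vol.~14, no.~3, 1968.
\bibitem{KN} E. Kushilevitz and N. Nisan, \emph{Communication Complexity}. Cambridge University Press, 1997.
\bibitem{GK} P. G\'acs and J. K\"orner, ``Common information is far less than mutual information,'' \emph{Problems of Control and Information Theory}, vol.~2, 1973.
\bibitem{ZY} Z. Zhang and R. W. Yeung, ``On characterization of entropy function via information inequalities,'' \emph{IEEE Trans. Inf. Theory}, vol.~44, no.~4, 1998.
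\bibitem{Marton} K. Marton, ``A simple proof of the blowing-up lemma,'' \emph{IEEE Trans. Inf. Theory}, vol.~32, no.~3, 1986.
\end{thebibliography}

\end{document}
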